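\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\avg}{avg}

\title{The Download Overhead of Accountability in Private Information Retrieval: Naming One Cheater versus Naming All}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Private Information Retrieval (PIR) scheme is accountable if a client that does not obtain its file can name the servers that answered incorrectly. We study the download cost of this property for one-round $t$-private $k$-server schemes with fixed answer lengths, unrestricted upload and no trusted setup. At most $a<k/2$ servers cheat, and the client may fail with probability $2^{-\lambda}$. For sufficiently many and sufficiently long $L$-bit files, the optimal download for naming all cheaters is $(L+\rho\lambda\pm O(k^3))/(1-t/k)$ bits with $\rho=\min\{a+1,k-t\}$. Naming one cheater can be much cheaper. For $k\ge3a$ we determine the optimal $\rho$ exactly, and it is within $0.09$ of $\log_2\min\{4a,2(k-t)\}$. For $2a<k<3a$ we determine it within a factor of three, and it is again linear in $a$ when $k=2a+1$ and $t\le a$. Our schemes are information-theoretically secure. Our lower bounds cover nonlinear schemes and use only efficient attacks.
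\end{abstract}

\section{Introduction}
In {\em private information retrieval} (PIR), $k$ servers hold copies of the files $x_1,\ldots,x_m$, and a client fetches $x_i$ in such a way that no $t$ servers learn anything about $i$ \cite{chor}. For long files, efficiency is usually measured by the {\em download rate} $L/D$, where $L$ is the file length and $D$ is the total length of the answers. Sun and Jafar \cite{SJ} found the best possible rate, which tends to $1-t/k$ as $m$ grows.

Servers may also lie. Kruglik, Dau, Kiah and Wang \cite{KDKW} distinguish three levels of protection against this.
\begin{itemize}
\item {\em Verifiability.} The client notices that the result is wrong.
\item {\em Accountability.} The client learns which servers cheated.
\item {\em Byzantine resistance.} The client obtains its file anyway.
\end{itemize}
For two servers they construct verifiable schemes of rate $1/4$ with information-theoretic security, and of rate close to $1/2$ under the discrete logarithm (DLog) assumption. They ask for extensions to more servers and to accountability. We determine how small the download of such an extension can be.

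The first and third levels have received most of the attention. Information-theoretic verifiability is studied in \cite{KZ,EKN,twice,KQZ}, and one protocol in \cite{twice} has vanishing relative download overhead. Zero-error Byzantine resistance against $a$ servers lowers the asymptotic capacity to $1-(t+2a)/k$ \cite{BU}. Variants with small error or several rounds appear in \cite{WSS,YLK}. The schemes of \cite{ZSN,Cao} check individual answers, but they need computational assumptions and trusted information about the database. We know of no earlier lower bound on the extra download that accountability requires when a small error is allowed.

We consider two forms of accountability. The full form, as in \cite{KDKW}, asks for the names of all cheaters. The {\em weak} form asks for at least one name and no false accusation. It corresponds to identifiable abort in secure computation \cite{IOZ}, and it is enough to exclude a server from later sessions. With an honest majority, both forms turn out to allow rates approaching $1-t/k$. We therefore study the {\em overhead}
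\begin{equation}\label{overhead}
r=(1-t/k)D-L,
\end{equation}
in terms of which the rate is $(1-t/k)L/(L+r)$. Put $n=k-t$, and define
\begin{equation}
\varphi(b)=s+b/2^s\quad\text{for } 2^s\le b\le 2^{s+1},\ s=0,1,\ldots
\end{equation}
This piecewise linear function agrees with $\log_2(2b)$ at powers of two and is always within $0.09$ of it. It satisfies $\varphi(2b)=\varphi(b)+1$.

Our results concern one-round schemes with fixed answer lengths, unrestricted upload and no trusted setup. Let at most $a<k/2$ servers cheat, and let the failure probability be $2^{-\lambda}$. Suppose that $L\ge c_k\lambda$, where $c_k$ depends only on $k$, and that $m\ge\lambda+k\ln(kL)$. Up to an additive $O(k^3)$, the smallest overhead is
\begin{itemize}
\item $\min\{a+1,n\}\,\lambda$ for full accountability;
\item $\varphi(\min\{2a,n\})\,\lambda$ for weak accountability, if $k\ge3a$;
\item between $\rho^*\lambda/3$ and $\rho^*\lambda$ for weak accountability, if $2a<k<3a$, where
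\begin{equation}\label{rhostar}
\rho^*=\varphi(\min\{2a,n\})+\frac{\min\{k-a,n\}}{k-2a}.
\end{equation}
\end{itemize}
For example, when $t\le a\le k/3$, every additional cheater adds $\lambda$ to the overhead of naming them all. To add $\lambda$ to the overhead of naming one, the number of cheaters must double.

The closest work outside PIR is on cheater-identifiable secret sharing \cite{KOO,Obana,IOS}, where Obana's scheme adds about $\lambda$ bits to every share. Finding one position in which two strings differ is the universal relation problem, whose one-way complexity is known up to constant factors \cite{JST,KNP}. In that problem the sketch comes from a trusted sender.

We borrow several ideas. Our parity checks are secret versions of those of error-locating codes \cite{Wolf}, and their arrangement in geometric levels recalls the samplers of \cite{JST}. The lower bound starts from the recursion of \cite{SJ} and treats authentication as hypothesis testing, as in \cite{Maurer}. Its new parts are a way to extract a submodular function with a doubling property from an arbitrary scheme, and a bisection lemma that gives the exact constant.

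\section{Preliminaries}
\subsection{Notation}
We write $[k]=\{1,\ldots,k\}$, $B^c=[k]\setminus B$ and $y_B=(y_j)_{j\in B}$. The sets $B\cup\{j\}$ and $B\setminus\{j\}$ are written $B+j$ and $B-j$. The letter $T$ always denotes a $t$-subset of $[k]$, and $\avg_T$ is the average over these subsets. The symbol $\log$ is the binary logarithm. Constants in $O(\cdot)$ are absolute, and those in $O_k(\cdot)$ depend only on $k$.

Unless stated otherwise, the parameters are integers with
\[
1\le t<k,\quad 1\le a<k/2,\quad \lambda\ge1,\quad L\ge c_k\lambda,
\]
where $c_k$ is sufficiently large in terms of $k$.

\subsection{PIR Model}
Every server stores $\mathbf{x}=(x_1,\ldots,x_m)$, with each file in $\{0,1\}^L$. We adapt the model of \cite{KDKW} by replacing the rejection symbol with a list of names.

\begin{definition}[PIR with verdicts]
A scheme consists of three algorithms, of which only the first is randomized.
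\begin{itemize}
\item $\texttt{QueriesGen}(m,i)$ returns a private key $\mathrm{vk}$ and queries $\sigma_1,\ldots,\sigma_k$.
\item $\texttt{AnswerGen}(j,\sigma_j,\mathbf{x})$ returns the answer $\pi_j\in\{0,1\}^{\ell_j}$ of server $j$. The lengths $\ell_j$ are fixed but need not be equal.
\item $\texttt{Verify}(i,\mathrm{vk},\pi_1,\ldots,\pi_k)$ returns either a file or a {\em verdict}, which is a nonempty subset of $[k]$.
\end{itemize}
We put $\ell(B)=\sum_{j\in B}\ell_j$ and $D=\ell([k])$.
\end{definition}

\begin{definition}[Correctness and privacy]
The scheme is {\em correct} if honest answers always lead to the output $x_i$. It is {\em $t$-private} if, for each $T$, the distribution of $\sigma_T$ does not depend on $i$.
\end{definition}

\begin{definition}[Accountability]
An adversary controls a set $A$ of at most $a$ servers. It receives $\mathbf{x}$, $i$ and $\sigma_A$, and chooses the answers of these servers. Let $B\subseteq A$ be the set of servers whose answers differ from the honest ones. The scheme is {\em $(a,\epsilon)$-accountable} if, for all $\mathbf{x}$, $i$, $A$ and all adversaries, the output is $x_i$ or the verdict $B$ with probability at least $1-\epsilon$. It is {\em weakly $(a,\epsilon)$-accountable} if the same holds when any verdict contained in $B$ is allowed.
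\end{definition}

\begin{remark}
As in secret sharing \cite{IOS}, an honest majority is necessary. If $k\le2a$, split the servers into two groups of size at most $a$, and let them answer from databases $\mathbf{x}$ and $\mathbf{x}'$ with $x_i\ne x_i'$. Either group could be the honest one, and no output is allowed in both cases. Hence $\epsilon\ge1/2$, even for the weak form. In particular, two servers do not suffice.
\end{remark}

\section{Our Constructions}
The client arranges that the honest answers form a word of a secret linear code. The code is defined by hashing each answer with a secret matrix and imposing Reed--Solomon parity checks on the hashes. One long hash per server locates all errors. To locate one error, we use several levels in which the hashes get shorter as the number of checks grows.

\subsection{A Common Framework}
A {\em profile} is a list of pairs $(R_s,w_s)$, $s\in[s^*]$, called levels. We require $s^*\le k$, integers $1\le R_s\le k-a$, and weights $0<w_s\le1$. Put $\kappa=k+2$, $q=2^\kappa$ and $\lambda'=\lambda+ks^*+2$. Level $s$ uses hashes of $h_s=\lceil w_s\lambda'/\kappa\rceil$ symbols of $\FF_q$. Define
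\[
F(b)=\sum_s w_s\min\{b,R_s\},\quad \hat F(b)=\sum_s h_s\min\{b,R_s\}.
\]
Each answer has $N=\lceil (L/\kappa+\hat F(n))/n\rceil$ symbols, and each file is padded to $K=nN-\hat F(n)\ge L/\kappa$ symbols. Since $L\ge c_k\lambda$, we have $N\ge\sum_sh_s$.

Fix distinct $u_1,\ldots,u_k\in\FF_q$. Let $\mathbf{v}_{s,j}$ be the column vector $(1,u_j,\ldots,u_j^{R_s-1})$, and let $V_s(B)$ be the span of $\{\mathbf{v}_{s,j}:j\in B\}$. Any $R_s$ vectors of level $s$ are linearly independent. Given matrices $\mathbf{H}_{s,j}\in\FF_q^{h_s\times N}$, the {\em syndromes} of a word $y\in(\FF_q^N)^k$ are
\[
\mathbf{S}_s(y)=\sum_{j=1}^k\mathbf{v}_{s,j}(\mathbf{H}_{s,j}y_j)^{\top}\in\FF_q^{R_s\times h_s}.
\]
Let $\CC$ be the space of words whose syndromes all vanish.

Call $\mathbf{H}=(\mathbf{H}_{s,j})$ {\em regular} if, for each $j$, the rows of $\mathbf{H}_{1,j},\ldots,\mathbf{H}_{s^*,j}$ are jointly linearly independent. In that case all hashes can be prescribed freely. The words of $\CC$ supported on a given set of $b$ servers then form a space of dimension $bN-\hat F(b)$. This has two consequences.
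\begin{itemize}
\item[(C1)] Each projection $\CC_T$ has dimension $K_0=\dim\CC-K$.
\item[(C2)] If $|A|\le a$, then $\CC$ projects onto $(\FF_q^N)^A$, because $\hat F(k-|A|)=\hat F(k)$.
\end{itemize}
A set $B'$ {\em explains} $y$ if, for every $s$, all columns of $\mathbf{S}_s(y)$ lie in $V_s(B')$. The scheme associated with the profile is as follows.

\begin{itemize}
\item $\texttt{QueriesGen}(m,i)$: Choose a uniformly random regular $\mathbf{H}$. Choose $\mathbf{G}=(\mathbf{G}_0\,|\,\mathbf{G}_1)$ with $K_0+K$ independent uniform columns from $\CC$, conditioned on the following event: the columns of $\mathbf{G}$ form a basis of $\CC$, and the $K_0$ columns of $\mathbf{G}_0$ project to a basis of $\CC_T$ for every $T$. Choose $\mathbf{Q}\in\FF_q^{K_0\times mK}$ uniformly. The query $\sigma_j$ is the $j$-th block of $N$ rows of
\[
\mathbf{G}_0\mathbf{Q}+\mathbf{e}_i^{\top}\otimes\mathbf{G}_1,
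\]
where $\mathbf{e}_i\in\FF_q^m$ is the $i$-th unit vector. The key is $\mathrm{vk}=(\mathbf{H},\mathbf{G})$.
\item $\texttt{AnswerGen}(j,\sigma_j,\mathbf{x})$: View $\mathbf{x}$ as a vector in $\FF_q^{mK}$ and return $\pi_j=\sigma_j\mathbf{x}$.
\item $\texttt{Verify}(i,\mathrm{vk},\pi)$: If $\pi\in\CC$, return its last $K$ coordinates in the basis $\mathbf{G}$, with the padding removed. Otherwise, for $0\le p\le a$, let $J_p$ be the intersection of all explaining sets of size at most $p$, with $J_p=[k]$ if there are none. Return the last nonempty set in the chain $[k]=J_0\supseteq J_1\supseteq\cdots\supseteq J_a$.
\end{itemize}

The honest answers form the word $\mathbf{G}_0\mathbf{Q}\mathbf{x}+\mathbf{G}_1x_i\in\CC$, so the scheme is correct. Given $\mathbf{H}$ and $\mathbf{G}$, the columns of $\sigma_T$ are independent and uniform in $\CC_T$ for every $i$, so it is $t$-private. All our profiles have $F(n)\le2k$. Since $D=kN\kappa$, the overhead satisfies
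\begin{equation}\label{cost}
r\le\kappa\hat F(n)+\kappa n\le F(n)\lambda+O(k^3).
\end{equation}

We say that syndromes are {\em ideal for $B$} if all their columns are independent and those of level $s$ are uniform in $V_s(B)$.

\begin{lemma}\label{ideal}
Suppose that, whenever $1\le|B|\le a$, syndromes that are ideal for $B$ lead to the verdict $B$ with probability at least $1-\delta$. Then the scheme is $(a,4\delta)$-accountable. The same holds for weak accountability and verdicts contained in $B$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the received word minus the honest word, and let $B$ be the set of its nonzero blocks. It suffices to bound the probability that $B\ne\emptyset$ and the syndromes of $\Delta$ do not lead to an allowed verdict.

A uniform matrix over $\FF_q$ fails to have full rank with probability less than $1/(q-1)$. By (C1), the condition on $\mathbf{G}$ asks that at most $2^k$ uniform square matrices be invertible. It therefore has probability at least $1/2$ for each regular $\mathbf{H}$, and we may drop it at the cost of a factor $2$.

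By (C2), the rows of $\mathbf{G}$ that belong to the corrupted servers are now uniform and independent of $\mathbf{H}$. These rows and $\mathbf{Q}$ determine $\sigma_A$. Hence $\Delta$ is independent of $\mathbf{H}$, and we may fix it.

A uniform $\mathbf{H}$ is regular with probability at least $1/2$, so for another factor $2$ we may take $\mathbf{H}$ uniform. The vectors $\mathbf{H}_{s,j}\Delta_j$ with $j\in B$ are then independent and uniform, and the syndromes are ideal for $B$.
\end{proof}

\subsection{A Scheme That Names All Cheaters}
Let $\Pi_{\rm all}$ be the scheme with the single level $(a+1,1)$. This is a profile because $a+1\le k-a$.

\begin{theorem}\label{thall}
For every $m$, the scheme $\Pi_{\rm all}$ is $(a,2^{-\lambda})$-accountable and has overhead at most $\min\{a+1,n\}\lambda+O(k^3)$.
\end{theorem}
\begin{proof}
Take syndromes that are ideal for $B$. The set $B$ explains them. The output is therefore the verdict $B$ unless some $B'\not\supseteq B$ with $|B'|\le a$ explains them too. Here $B'=\emptyset$ covers the case of zero syndromes. Any $a+1$ of the vectors $\mathbf{v}_{1,j}$ are independent, so $V_1(B)\not\subseteq V_1(B')$. Thus $B'$ explains the syndromes with probability at most $q^{-h_1}\le2^{-\lambda'}$. Apply Lemma~\ref{ideal} with $\delta=2^{k-\lambda'}=2^{-\lambda-2}$, and then \eqref{cost}.
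\end{proof}

\subsection{A Scheme That Names One Cheater}
For weak accountability, the explaining sets may disagree as long as they have a common element. This leads to a much milder condition.

\begin{lemma}\label{doubling}
If $F(2b)-F(b)\ge1$ for all $b\in[a]$, then the scheme is weakly $(a,2^{-\lambda})$-accountable.
\end{lemma}
\begin{proof}
Take syndromes that are ideal for $B$, and let $b=|B|$. Let $\mathcal{F}$ be the family of explaining sets of size at most $b$. It contains $B$. If its intersection is nonempty, then the syndromes are nonzero and the verdict is contained in $J_b\subseteq B$.

For each level $s$, make a list of at most $2^k$ subspaces of $V_s(B)$. The list consists of $\{0\}$ and the spaces $V_s(B)\cap V_s(B')$ with $|B'|\le b$ and $|B\cup B'|\ge R_s$. The first has codimension $\min\{b,R_s\}$ in $V_s(B)$, and the others have codimension $R_s-\dim V_s(B')$. So every listed space has codimension at least
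\[
d_s=\min\{2b,R_s\}-\min\{b,R_s\}.
\]

Suppose that $\mathcal{F}$ has empty intersection. We claim that, for every $s$, some listed space contains all columns of level $s$. This is clear if $|B\cup B'|\ge R_s$ for some $B'\in\mathcal{F}$. Otherwise the vectors indexed by $B\cup B'$ are independent for each $B'\in\mathcal{F}$, so $V_s(B)\cap V_s(B')=V_s(B\cap B')$. These are coordinate subspaces of $V_s(B)$, and their intersection is $\{0\}$. This proves the claim.

The levels are independent. Hence $\mathcal{F}$ has empty intersection with probability at most
\[
\prod_s2^kq^{-h_sd_s}\le2^{ks^*-\lambda'(F(2b)-F(b))}\le2^{-\lambda-2},
\]
and Lemma~\ref{ideal} applies.
\end{proof}

Put $d=\min\{a,k-2a\}$ and $p=\lceil\log d\rceil$. The scheme $\Pi_{\rm one}$ has the levels
\begin{equation}\label{levels}
(2^s,2^{-s})\ \text{ for } 1\le s\le p,\quad\text{and}\quad(2d,2^{-p}).
\end{equation}
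If $k<3a$, it also has the level $(a+d,1/d)$. This is a profile because $2^p<2d\le a+d\le k-a$.

\begin{theorem}\label{thone}
For every $m$, the scheme $\Pi_{\rm one}$ is weakly $(a,2^{-\lambda})$-accountable. Its overhead is at most $\varphi(\min\{2a,n\})\lambda+O(k^3)$ if $k\ge3a$, and at most $\rho^*\lambda+O(k^3)$ if $2a<k<3a$.
\end{theorem}
\begin{proof}
Let $1\le b\le2d$, and choose $0\le s\le p$ with $2^s\le b\le2^{s+1}$. The levels \eqref{levels} contribute
\[
s+b(2^{-s}-2^{-p})+b2^{-p}=\varphi(b)
\]
to $F(b)$. For $b>2d$ they contribute $\varphi(2d)$. Hence $F(2b)-F(b)\ge1$ for $b\le d$. If $d<b\le a$, then $k<3a$, and the extra level contributes $\min\{b,a+d-b\}/d\ge1$ to $F(2b)-F(b)$. So Lemma~\ref{doubling} applies.

When present, the extra level adds $\min\{k-a,n\}/(k-2a)$ to $F(n)$. The bounds on the overhead now follow from \eqref{cost}.
\end{proof}

\begin{remark}\label{upload}
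The queries have $O_k(mL^2)$ bits. One can instead cut the files into stripes of $L_0\ge c_k\lambda$ bits and use the same queries for every stripe. In $\Pi_{\rm all}$ a set must then explain all stripes, and in $\Pi_{\rm one}$ the verdict comes from the first stripe outside $\CC$. The errors are still independent of $\mathbf{H}$ in the proof of Lemma~\ref{ideal}, so the failure bounds are unchanged. The upload no longer depends on $L$, but the overhead is paid once per stripe. The rate is $1-t/k-O_k(\lambda/L_0)$.
\end{remark}

\section{Lower Bounds}
We now allow arbitrary schemes. They need not be linear or treat the servers symmetrically, and the client is free to correct errors instead of issuing a verdict.

\begin{theorem}\label{thlow}
Let $L\ge c_k\lambda$ and $m\ge\lambda+k\ln(kL)$. Consider a correct $t$-private scheme with overhead $r$. If it is $(a,2^{-\lambda})$-accountable, then
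\[
r\ge\min\{a+1,n\}\lambda-O(k^3).
\]
If it is weakly $(a,2^{-\lambda})$-accountable, then
\[
r\ge\max\left\{\varphi(\min\{2a,n\}),\frac{\min\{k-a,n\}}{2(k-2a)}\right\}\lambda-O(k^3).
\]
\end{theorem}

Each coefficient of $\lambda$ here is at most $n$, so we assume $r\le n\lambda$ throughout this section. Let $X_1,\ldots,X_m$ be independent uniform files. Let $\omega$ be the output of $\texttt{QueriesGen}$, and let $Y=(Y_1,\ldots,Y_k)$ be the honest answers.

\subsection{Choosing the Retrieval Index}
\begin{lemma}\label{index}
There is a retrieval index $i$ such that, with $Z=(\omega,X_1,\ldots,X_{i-1})$ and $I_T=I(X_i;Y_T\mid Z)$, we have $\avg_TI_T\le k$.
\end{lemma}
\begin{proof}
Let $\eta_p=\avg_TH(Y_T\mid\omega,X_1,\ldots,X_p)$. In each term $\omega$ may be replaced by $\sigma_T$. By privacy, $\eta_p$ does not depend on the retrieval index. When that index is $p$, correctness gives
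\[
H(Y\mid\omega,X_1,\ldots,X_{p-1})\ge L+\eta_p.
\]
Han's inequality \cite{Han} states that $\avg_TH(Y_T\mid\Theta)\ge\frac tkH(Y\mid\Theta)$ for any random variable $\Theta$. It yields the recursion $\eta_{p-1}\ge\frac tk(L+\eta_p)$ of \cite{SJ}. Since $\eta_m=0$ and $(t/k)^{m-\lambda}\le e^{-(m-\lambda)/k}\le1/(kL)$,
\[
\eta_\lambda\ge\frac{tL}{n}\left(1-(t/k)^{m-\lambda}\right)\ge\frac{tL}n-1.
\]
Also $\eta_0\le tD/k\le tL/n+t\lambda$. Hence some $i\le\lambda$ has $\eta_{i-1}-\eta_i\le t+1\le k$. This difference is $\avg_TI_T$.
\end{proof}

Fix this $i$. For $B\neq\emptyset$, call a pair $(z,y)$ {\em $B$-ambiguous} if every value of $X_i$ has probability at most $1/2$ given $Z=z$ and $Y_{B^c}=y_{B^c}$. By convention, every pair is $\emptyset$-ambiguous. The next lemma shows that a scheme with small overhead cannot rely on error correction.

\begin{lemma}\label{ambig}
Every $\ell_j$ is at least $\lambda+k$. With probability at least $7/8$, the pair $(Z,Y)$ is $B$-ambiguous for all $B$.
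\end{lemma}
\begin{proof}
By correctness, $\ell(T^c)\ge H(X_i\mid Z,Y_T)=L-I_T$, and $I_T\le k2^k$. On the other hand, $\avg_T\ell(T^c)=L+r\le L+k\lambda$. So every set of $n$ servers has total length $L+O_k(\lambda)$. Comparing two such sets that differ by one exchange gives $\ell_j-\ell_{j'}=O_k(\lambda)$, and hence $\ell_j=L/n+O_k(\lambda)$. For large $c_k$ this proves the first claim. It also shows that any $n-1$ servers have total length at most $L-L/(2k)$.

Given $B\neq\emptyset$, pick $j\in B$ and $T\not\ni j$. Consider the most likely value of $X_i$ given $(Z,Y_{B^c})$. It belongs to a list that is determined by $(Z,Y_T)$ and has at most $2^{\ell(T^c-j)}\le2^{L-L/(2k)}$ entries. If $X_i$ is in this list with probability $\beta$, then
\[
L-I_T=H(X_i\mid Z,Y_T)\le1+L-\beta L/(2k).
\]
Thus $\beta=O_k(1/L)$. The pair $(Z,Y)$ fails to be $B$-ambiguous with probability at most $2\beta$, and a union bound finishes the proof.
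\end{proof}

\subsection{Confusing Two Coalitions}
Write $P(y_U)=\Pr[Y_U=y_U\mid Z=z]$, suppressing $z$. We use two attacks by a set $B$ with $|B|\le a$.
\begin{itemize}
\item In the {\em noise attack}, the servers in $B$ send uniformly random strings. Given $z$, the received word has distribution $2^{-\ell(B)}P(y_{B^c})$.
\item In the {\em resampling attack}, they replace $X_i,\ldots,X_m$ by fresh uniform files and answer from the resulting database. The distribution is $P(y_B)P(y_{B^c})$. We use this attack only in the weak case.
\end{itemize}
A verdict {\em fits} $B$ if it equals $B$ in the full case, or is contained in $B$ in the weak case. An attack {\em succeeds} if the output is neither $X_i$ nor a verdict that fits $B$. Each attack succeeds with probability at most $2^{1-\lambda}$. In the weak case this is immediate. In the full case we add the probability that some random string equals the honest answer, which is at most $k2^{-\lambda-k}\le2^{-\lambda}$.

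Two distinct sets $B,B'$ of size at most $a$ {\em conflict} if no verdict fits both. In the full case all such pairs conflict, and in the weak case the disjoint ones do. For a conflicting pair, put $W=(B\cup B')^c$, $E=B\setminus B'$ and $E'=B'\setminus B$. Consider the hybrid distribution
\[
\nu(y)=2^{-\ell(B\cap B')}P(y_W)P(y_E\mid y_W)P(y_{E'}\mid y_W).
\]
Let $\mu$ and $\mu'$ be the distributions produced by attacks of the same kind by $B$ and $B'$. On the support of $\nu$, the ratio $\nu/\mu$ equals
\begin{equation}\label{ratio}
\Lambda=\begin{cases}2^{\ell(E)}P(y_E\mid y_W)&\text{for noise},\\ P(y_W\mid y_B)/P(y_W)&\text{for resampling}.\end{cases}
\end{equation}
In the second case $E=B$. Thus $\Lambda$ is always a function of $(z,y_W,y_E)$. Define $\Lambda'$ symmetrically.

\begin{lemma}\label{hybrid}
For any $\tau>0$, the probability that $(Z,Y)$ is both $B$-ambiguous and $B'$-ambiguous and satisfies $\max\{\Lambda,\Lambda'\}\le2^{\lambda-\tau}$ is at most $2^{(3-\tau)/2}$.
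\end{lemma}
\begin{proof}
Let $\GG$ be the set of $B'$-ambiguous pairs with $\Lambda\le2^{\lambda-\tau}$, and let $\GG'$ be the set of $B$-ambiguous pairs with $\Lambda'\le2^{\lambda-\tau}$. Membership in $\GG$ depends only on $(z,y_W,y_E)$, and membership in $\GG'$ only on $(z,y_W,y_{E'})$. Let $\alpha$ and $\alpha'$ be the conditional probabilities of these sets given $(Z,Y_W)$. Extend $\nu,\mu,\mu'$ to pairs $(z,y)$ by giving $z$ its true distribution. Under $\nu$, the two sets are conditionally independent, with the same conditional probabilities $\alpha,\alpha'$. Hence
\begin{align*}
\Pr[(Z,Y)\in\GG\cap\GG']&\le\EE\min\{\alpha,\alpha'\}\\
&\le\sqrt{\EE[\alpha\alpha']}=\sqrt{\nu(\GG\cap\GG')}.
\end{align*}

Take $(z,y)\in\GG\cap\GG'$ in the support of $\nu$. Let $\xi$ and $\xi'$ be the success probabilities of the two attacks, given $Z=z$ and the received word $y$. This pair determines the output. If the output is a verdict, then $\xi=1$ or $\xi'=1$.

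Suppose that the output is a file. One of the two sets, say $B$, is nonempty. Its forged answers are independent of the database given $Z$. So in its attack, the conditional distribution of $X_i$ is the one given $Z=z$ and $Y_{B^c}=y_{B^c}$. Ambiguity gives $\xi\ge1/2$.

In both cases $\xi+\xi'\ge1/2$. Therefore $\nu\le2^{\lambda-\tau+1}(\xi\mu+\xi'\mu')$ at each such pair. Summing over the pairs gives $\nu(\GG\cap\GG')\le2^{\lambda-\tau+1}\cdot2^{2-\lambda}=2^{3-\tau}$.
\end{proof}

\subsection{From a Scheme to a Submodular Function}
A set function $g$ is {\em submodular} if $g(B)+g(B')\ge g(B\cup B')+g(B\cap B')$ for all $B,B'$. Write $\bar g(b)$ for its average over the sets of size $b$. Lemma~\ref{hybrid} says that one of two ratios is large, but which one may depend on the outcome. For this reason we work with a single typical outcome rather than with entropies.

\begin{lemma}\label{poly}
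There is a nondecreasing submodular function $g$ on the subsets of $[k]$ with $g(\emptyset)=0$ and the following properties.
\begin{itemize}
\item[(P1)] $g(\{j\})\ge1$ for every $j$.
\item[(P2)] If $B,B'$ conflict and $|B|=|B'|$, then
\[g(B\cup B')\ge\min\{g(B),g(B')\}+1.\]
\item[(P3)] In the weak case, if $(B,B',W)$ is a partition of $[k]$ with $|B|=|B'|=a$, then $g(B\cup W)-g(B)\ge1$ or $g(B'\cup W)-g(B')\ge1$.
\item[(P4)] $r\ge\bar g(n)\lambda-O(k^3)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\tau=4k+11$, and consider the random set function
\[
f(B)=\ell(B)+\log\frac{P(Y)}{P(Y_{B^c})}.
\]
For $B\subseteq B'$, the difference $f(B')-f(B)$ equals $\ell(B'\setminus B)+\log P(Y_{B'\setminus B}\mid Y_{(B')^c})$. For arbitrary $B,B'$, with $W,E,E'$ as above, the quantity $f(B)+f(B')-f(B\cup B')-f(B\cap B')$ equals
\[
\log\frac{P(Y_E,Y_{E'}\mid Y_W)}{P(Y_E\mid Y_W)P(Y_{E'}\mid Y_W)}.
\]
Each of these two variables $\zeta$ satisfies $\EE2^{-\zeta}\le1$. By Markov's inequality, each instance of
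\begin{gather}
f(B')\ge f(B)-\tau\qquad(B\subseteq B'),\label{mono}\\
f(B)+f(B')\ge f(B\cup B')+f(B\cap B')-\tau\label{sub}
\end{gather}
fails with probability at most $2^{-\tau}$. Together with the events of Lemma~\ref{hybrid}, this gives at most $4^{k+1}$ exceptional events. Their total probability is at most $4^{k+1}2^{(3-\tau)/2}=1/4$.

Next let $\iota_T=L+\log P(X_i\mid Y_T)$, where $P$ is again conditional on $Z$. Since $(Z,Y)$ determines $X_i$, we have $f(T^c)\le\ell(T^c)-L+\iota_T$. Moreover, $\EE\iota_T=I_T$ and $\EE2^{-\iota_T}\le1$. From $\max\{\iota,0\}\le\iota+\log(1+2^{-\iota})$ and Jensen's inequality we get $\EE\max\{\iota_T,0\}\le I_T+1$. By Lemma~\ref{index} and Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{top}
\bar f(n)\le r+4(k+1).
\end{equation}

We can therefore fix an outcome that avoids all exceptional events, satisfies \eqref{top}, and is $B$-ambiguous for every $B$. For the noise attack, \eqref{ratio} reads $\log\Lambda=f(B\cup B')-f(B')$. Hence every conflicting pair satisfies
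\begin{equation}\label{gain}
f(B\cup B')\ge\min\{f(B),f(B')\}+\lambda-\tau.
\end{equation}
For the pair $\emptyset,\{j\}$, this and \eqref{mono} give $f(\{j\})\ge\lambda-2\tau$.

For a partition as in (P3), apply \eqref{mono} to $W^c\subseteq[k]$ to get $-\log P(Y_W)\le\ell(W)+\tau$. For the resampling attack it follows that
\begin{align*}
\log\Lambda&\le\ell(W)+\log P(Y_W\mid Y_B)+\tau\\
&=f(B'\cup W)-f(B')+\tau,
\end{align*}
and symmetrically for $\Lambda'$. So one of $f(B\cup W)-f(B)$ and $f(B'\cup W)-f(B')$ is at least $\lambda-2\tau$.

Finally, let $\psi(b)=k+(k-1)+\cdots+(k-b+1)$, with $\psi(0)=0$, and define
\[
g(B)=\bigl(f(B)+2\tau\psi(|B|)\bigr)/\lambda.
\]
The value $\psi(|B|)$ grows by at least $1$ under strict inclusion. If neither of $B,B'$ contains the other, it satisfies the submodular inequality with slack $|E||E'|\ge1$. The added term thus absorbs all losses of $\tau$ and $2\tau$ above. Hence $g$ is nondecreasing and submodular, and (P1)--(P3) hold. Property (P4) follows from \eqref{top} and $\psi\le k^2$.
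\end{proof}

\subsection{The Exact Constant}
Repeated halving with (P2) gives the logarithmic bound when $a$ is a power of two. For other $a$ we need a split in which both halves have large value.

\begin{lemma}[Bisection]\label{bisect}
Let $M\le b<2M$ be positive integers, and let $e$ be a submodular function on the subsets of a set $U$ of size $2b$. Suppose that $e$ is nonnegative on all sets of size $M$ or $2M$. Then $U$ has a partition into two sets of size $b$ on both of which $e$ is nonnegative.
\end{lemma}
\begin{proof}
Let $p=b-M$. We may assume $p\ge1$. By submodularity, the change in $e$ caused by adding several elements to a set is at most the sum of the changes caused by adding each one alone. The same holds for deleting elements.

Choose a partition $(B,B')$ into $b$-sets that maximizes $\min\{e(B),e(B')\}$. Suppose that $e(B)=\theta<0$ and $e(B')\ge\theta$. Define
\begin{align*}
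J&=\{j\in B:e(B-j)>\theta\},\\
J'&=\{j'\in B':e(B+j')>\theta\}.
\end{align*}
Deleting $p$ elements of $B\setminus J$ from $B$ would give an $M$-set of negative value, so $|J|\ge M+1$. Adding $M-p$ elements of $B'\setminus J'$ to $B$ would give a $2M$-set of negative value, so $|J'|\ge2p+1$.

For $j\in J$ and $j'\in J'$, submodularity gives
\[
e(B-j+j')\ge e(B-j)+e(B+j')-e(B)>\theta.
\]
By the choice of the partition, $e(B'-j'+j)\le\theta$.

Fix $j'\in J'$ and suppose that $e(B'-j')\ge\theta$. Then adding a single element of $J$ to $B'-j'$ does not increase $e$ and leaves a value of at most $\theta$. Adding $M-p+1$ elements of $J$ would give a $2M$-set of value at most $\theta$, which is impossible.

Hence $e(B'-j')<\theta\le e(B')$ for every $j'\in J'$. Deleting $p$ elements of $J'$ from $B'$ now gives an $M$-set of value less than $\theta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thlow}]
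By (P4), it suffices to bound $\bar g(n)$. Averaging shows that $\bar g$ is nondecreasing and concave, with $\bar g(0)=0$.

In the full case, let $2\le|U|\le a+1$. For distinct $j,j'\in U$, the sets $U-j$ and $U-j'$ conflict and have union $U$. Induction from (P1) and (P2) gives $g(U)\ge|U|$. Thus $\bar g(n)\ge\min\{a+1,n\}$.

In the weak case, (P1), (P2) and halving give $g(U)\ge s+1$ whenever $|U|=2^s\le2a$. Now let $b\in[a]$, and choose $M=2^s$ with $M\le b<2M$. The function
\[
e(B)=g(B)-s-|B|/M
\]
is submodular. It is nonnegative on sets of size $M$ or $2M$, because $2M\le2a$. By Lemma~\ref{bisect}, every set $U$ of size $2b$ splits into two $b$-sets on which $g$ is at least $s+b/M=\varphi(b)$. By (P2),
\[
g(U)\ge\varphi(b)+1=\varphi(2b).
\]
So $\bar g\ge\varphi$ at $1$ and at all even numbers from $2$ to $2a$. Concavity gives the same at the odd numbers in between, since $\varphi$ is linear between consecutive even numbers. Thus $\bar g(n)\ge\varphi(\min\{2a,n\})$.

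Finally, both differences in (P3) are nonnegative. Averaging over all partitions gives $\bar g(k-a)-\bar g(a)\ge1/2$. For $b=\min\{k-a,n\}$, monotonicity and concavity give
\[
\frac{\bar g(n)}{b}\ge\frac{\bar g(k-a)}{k-a}\ge\frac{\bar g(k-a)-\bar g(a)}{k-2a}\ge\frac1{2(k-2a)}.\qedhere
\]
\end{proof}

\begin{remark}
The two attacks only send random strings or run $\texttt{AnswerGen}$. Theorem~\ref{thlow} therefore holds even if the failure bound $2^{-\lambda}$ is required only against efficient adversaries. With perfect privacy and no trusted setup, assumptions such as DLog cannot bring the overhead below these bounds.
\end{remark}

\begin{table*}[t]
\centering
\caption{Download rates of one-round schemes for many long files. Here $C=1-t/k$ and $n=k-t$.}\label{comp}
\begin{tabular}{|l|l|l|l|l|l|}
\hline
Scheme & Servers & The client & Security & Rate & Coefficient of $\lambda$\\ \hline
$\Pi_1$ of \cite{KDKW} & $k=2$, $t=a=1$ & detects cheating & IT & $1/4$ & \\ \hline
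$\Pi_3$ of \cite{KDKW} & $k=2$, $t=a=1$ & detects cheating & DLog & tends to $1/2$ & \\ \hline
\cite{BU} & $k>t+2a$ & corrects errors & zero error & tends to $C-2a/k$ & \\ \hline
$\Pi_{\rm all}$ & $k>2a$ & names all cheaters & IT & $CL/(L+\min\{a+1,n\}\lambda+O(k^3))$ & optimal\\ \hline
$\Pi_{\rm one}$ & $k\ge3a$ & names a cheater & IT & $CL/(L+\varphi(\min\{2a,n\})\lambda+O(k^3))$ & optimal\\ \hline
$\Pi_{\rm one}$ & $2a<k<3a$ & names a cheater & IT & at least $CL/(L+\rho^*\lambda+O(k^3))$ & within a factor $3$\\ \hline
\end{tabular}
\end{table*}

\section{Comparisons}
Table~\ref{comp} lists our schemes alongside those of \cite{KDKW,BU}, with IT standing for information-theoretic security. Zero-error correction loses a constant fraction of the rate. Accountability with error $2^{-\lambda}$ costs a number of bits that does not grow with the file length. The schemes of \cite{KDKW} have much shorter queries than ours.

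As an example, take $k=48$ and $t=a=16$. Appending $\lambda$ bits to every answer of a scheme of rate $1-t/k$ would correspond to an overhead of $32\lambda$. The optimal overhead is $17\lambda$ for naming all cheaters and $6\lambda$ for naming one. With only $k=33$ servers, naming all still takes $17\lambda$, while naming one takes at least $8.5\lambda$. These figures are the leading terms as $\lambda$ grows. We have not optimized $c_k$ or the additive $O(k^3)$, which can dominate for practical values of $\lambda$.

\section{Conclusion}
For one-round PIR with many long files, fixed answer lengths and unrestricted upload, we found the optimal download overhead of full accountability for all $k>2a$ and of weak accountability for $k\ge3a$, up to an additive $O(k^3)$. When $t\le a\le k/3$, the first is linear in $a$ and the second is logarithmic. For weak accountability with $2a<k<3a$, a factor of three remains between our bounds. We also do not know whether the logarithmic overhead can be reached with queries whose length is polylogarithmic in $L$.

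\end{document}
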